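# Undecidability of Shannon Ordering for Repeated Uses of Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether one discrete memoryless channel (DMC) includes another in Shannon's sense can be decided by linear programming. This paper shows that the question becomes undecidable once many uses of the channels may be processed jointly. No algorithm determines, for two DMCs with positive rational entries, whether some Kronecker power of the first includes the same power of the second. The same holds for catalytic inclusion and for inclusion assisted by a noiseless link of vanishing rate. The optimal rate of exact simulation cannot be approximated within any additive constant, even when the simulated channel is binary-input and output-symmetric. Hence no computable family of information measures characterizes this rate. The proof constructs channels for which every simulation must essentially copy and permute its input bits, with permutations that pass a prescribed subgroup test.

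## I. Introduction

Shannon [1] compared DMCs by asking whether one can be turned into the other by processing its input and output with the help of shared randomness. The first channel is then said to include the second, and every code for the second yields an equally good code for the first. Zhang and Tepedelenlioğlu [2] asked how inclusion can be recognized, analytically or numerically, and reduced the numerical question to a linear program. They also gave a proof of Shannon's observation that inclusion passes to Kronecker powers. The converse fails, because joint processing of several uses can succeed where separate processing cannot. Since channels are used in blocks, one would like a criterion for inclusion between powers. For output degradation there is such a criterion: apart from boundary cases, an explicit family of Rényi-type divergences decides the comparison of large powers [3], [4].

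In this paper we prove that channel inclusion admits no effective criterion of any kind. From a Turing machine we construct two DMCs. If the machine halts, the first simulates the second exactly at rate 2, for all large block lengths and without shared randomness. If it does not halt, simulation at that rate is impossible at every block length, even with unlimited shared randomness and a noiseless link of small positive rate. The multi-copy, catalytic and asymptotic forms of Shannon ordering are therefore undecidable, and the exact simulation rate is uncomputable. Undecidability results are known for network coding [5], and uncomputability has recently been reported for quantum capacity [6] and Gaussian networks [7]. The present problem is classical and memoryless, with finite alphabets, one sender and one receiver. Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [8], [9].

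Section II fixes notation and reviews earlier work. Section III states the main theorem and its consequences. Section IV reduces a combinatorial coding problem to channel inclusion, and Section V encodes subgroup tests in that problem. Section VI gives conclusions. Proofs are in the appendices.

## II. Notation and Preliminaries

A DMC is identified with its row-stochastic matrix $K$, with entries $K(y|x)$. The noiseless channel on $L$ symbols is $I_L$. A stochastic matrix is *pure* if its entries are 0 or 1. A binary-input DMC is *output-symmetric* if an involution of its outputs exchanges its two rows. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. Bold letters denote words, viewed as column vectors when their letters are numbers. Scores and costs defined on letters extend to words by summation, as in $u(\mathbf x,\mathbf y)=\sum_j u(x_j,y_j)$.

**Definition 1** ([1]). $K_1$ *includes* $K_2$, written $K_2\subseteq K_1$, if
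$$K_2=\sum_\alpha \pi_\alpha R_\alpha K_1T_\alpha \tag{1}$$
for a probability vector $(\pi_\alpha)$ and stochastic matrices $R_\alpha,T_\alpha$.

The matrices in (1) may be taken pure, so inclusion is a linear feasibility problem [2]. Inclusion is transitive and is preserved by Kronecker products and direct sums [1]. A DMC with $n$ inputs is included in $I_n$, and $K\subseteq K\otimes K'$ for every DMC $K'$.

**Definition 2.** The *exact simulation rate* and the *side communication cost* are
$$\mathsf r(K_1,K_2)=\sup\Big\{\frac mn: K_2^{\otimes m}\subseteq K_1^{\otimes n}\Big\},\qquad 
\mathsf s(K_1,K_2)=\inf\Big\{\frac{\log L}{N}: K_2^{\otimes N}\subseteq K_1^{\otimes N}\otimes I_L\Big\}.$$

Nasser [10] characterized single-use inclusion by games, and Fritz [11] developed a general framework for multi-copy and catalytic conversion. When a vanishing error is allowed, the simulation rate is the ratio of the capacities [12]; see [13], [14] for refinements. Less is known about exact simulation. If $K_1$ is a noiseless bit, then $1/\mathsf r=\log\sum_y\max_xK_2(y|x)$ [15]. If $K_2$ is a noiseless bit, then $\mathsf r$ is the zero-error capacity of $K_1$. The closest work for two noisy channels is that of Haddadpour et al. [16]. They show that exact simulation requires the Rényi capacities to be ordered, and they determine when an erasure channel exactly simulates a binary symmetric channel. To our knowledge, the decidability of the general problem was open.

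We next state the external results used in the proofs. Let $F(S)$ be the free group on a finite set $S$, with identity $e$.

**Definition 3.** A *test* is a triple $(S,\Gamma,\mathcal A)$, where $\Gamma\subset F(S)$ is finite and $\mathcal A$ is a family of subsets of $\Gamma$. Under an action $\sigma$ of $F(S)$ on $[N]$, a point $j$ is *rejected* if $\{w\in\Gamma:\sigma(w)j=j\}\notin\mathcal A$.

**Theorem 1** ([8, Theorems 7.3 and 7.4], [9]). *From a Turing machine one can compute a test and a rational $\rho>0$ with the following properties. If the machine halts, there are finite actions with an arbitrarily small fraction of rejected points. Otherwise, every finite action has at least a fraction $\rho$ of rejected points.*

In [8], a test is a distribution over finitely many challenges, and the two cases are sofic value 1 and sofic value at most $1-\rho$. To obtain the form above, let $\Gamma$ contain all the words that occur, and let $\mathcal A$ consist of the subsets passing every challenge of positive probability. The theorem builds on $\mathrm{MIP}^*=\mathrm{RE}$ [17].

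**Theorem 2** (Friedgut, Kalai and Naor [18]; see [19, Section 2.5]). *There is an absolute constant $C$ with the following property. If $\psi:\{\pm1\}^n\to\{\pm1\}$ has degree-one Fourier weight $1-\delta$, then $\psi$ differs from one of the functions $\mathbf a\mapsto\pm a_i$ on at most a fraction $C\delta$ of its inputs.*

We also use McDiarmid's inequality [20]. If a function $G$ of $n$ independent variables changes by at most $H$ when one variable changes, then
$$\Pr\{G\le \mathbb EG-t\}\le \exp\big(-2t^2/(nH^2)\big)\qquad(t\ge0). \tag{2}$$

## III. Undecidability of Inclusion between Kronecker Powers

The following theorem is our main result.

**Theorem 3.** *From a Turing machine one can compute a rational $\gamma>0$ and DMCs $K_1,K_2$ with positive rational entries, where $K_2$ is binary-input and output-symmetric, such that:*

1. *If the machine halts, then for all sufficiently large $N$ there are a pure matrix $R$ and a stochastic matrix $T$ with $K_2^{\otimes 2N}=RK_1^{\otimes N}T$.*
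2. *If the machine does not halt, then for every $N\ge1$, the inclusion $K_2^{\otimes 2N}\subseteq K_1^{\otimes N}\otimes I_L$ requires $L\ge2^{\gamma N}$.*

*Proof:* See Appendix A. ∎

Part 2 does not depend on exact equality. Its proof gives the same bound on $L$ for simulating any DMC whose entries are at most $2^N$ times the corresponding entries of $K_2^{\otimes2N}$. Also, both channels have zero-error capacity 0, so the difficulty does not come from computing their zero-error capacities.

The gap between the two parts covers the usual ways of comparing many channel uses.

**Corollary 1.** *Each of the following properties of a pair of DMCs with positive rational entries is undecidable:*

- **P1:** $K_2^{\otimes N}\subseteq K_1^{\otimes N}$ *for all sufficiently large* $N$;
- **P2:** $K_2^{\otimes N}\subseteq K_1^{\otimes N}$ *for some* $N\ge1$;
- **P3:** $K_2\otimes K_0\subseteq K_1\otimes K_0$ *for some DMC* $K_0$, *called a catalyst;*
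- **P4:** $\mathsf s(K_1,K_2)=0$.

*This remains true when $K_2$ has four inputs. It also remains true when $K_1$ and $K_2$ are doubly stochastic and of the same size. Property P2 is complete for the recursively enumerable problems, and the least $N$ in P2 has no computable upper bound.*

*Proof:* See Appendix B. ∎

**Corollary 2.** *Fix any constant $t>0$, and consider DMCs with positive rational entries.*

1. *No algorithm approximates $\mathsf r(K_1,K_2)$ within additive error $t$, even for binary-input output-symmetric $K_2$.*
2. *No algorithm, given $K_1$ and $K_2$, lists rational numbers whose infimum is $\mathsf r(K_1,K_2)$.*
3. *No algorithm distinguishes $\mathsf s(K_1,K_2)=0$ from $\mathsf s(K_1,K_2)\ge t$.*

*Proof:* See Appendix C. ∎

Part 2 rules out every formula $\mathsf r(K_1,K_2)=\inf_i\Phi_i(K_1)/\Phi_i(K_2)$ in which the information measures $\Phi_i$ are computable uniformly in $i$. Thus the Rényi capacity conditions of [16] cannot be completed by any effective list of further conditions.

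## IV. Channel Inclusion through Score Matrices

We first replace probabilities by their exponents. This gives a worst-case coding problem, similar in form to adversarial joint source-channel coding [21].

**Definition 4.** A *score pair* consists of finite sets $X$, $Y$ and $B=\{-\lambda,\dots,\lambda\}$, together with functions $u:X\times Y\to\mathbb Z$ and $v:\{\pm1\}\times B\to\mathbb Z$ such that $v(-a,-b)=v(a,b)$. A *code of length $N$* is a pair of maps $f:\{\pm1\}^{2N}\to X^N$ and $g:Y^N\to B^{2N}$. Its *excess* at $\mathbf a$ is
$$\Delta_{f,g}(\mathbf a)=\max_{\mathbf y\in Y^N}\big[u(f(\mathbf a),\mathbf y)-v(\mathbf a,g(\mathbf y))\big].$$

The next construction makes the scores govern the rare outputs of two channels. The remaining outputs of $K_1$ let the receiver recover the whole input word very reliably. Exact simulation then comes down to whether the rare outputs can be processed without exceeding any target probability.

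---

**Algorithm 1.** Construction of two DMCs from a score pair.

**Inputs:** A score pair and a positive integer $\Lambda$.

**Outputs:** DMCs $K_1,K_2$ and a rational $\gamma>0$.

**Procedure:**

1. Choose an integer $c_0$ so large that the costs $c=2c_0+4-8\Lambda u$ and $d=c_0-8\Lambda v$ are everywhere at least 1. Let $H$ be the largest value of $c$ and $d$.
2. Let $B'=B\sqcup\{*_{+1},*_{-1}\}$. The two new letters are called *markers*. Set
$$\varepsilon=\frac1{16|Y||B'|^2},\qquad \kappa=\varepsilon^{4H(H+1)},\qquad \gamma=\frac1{8H^2}.$$
3. Give $K_2$ inputs $\{\pm1\}$ and outputs $B'$. Set $K_2(b|a)=\varepsilon^{d(a,b)}$ for $b\in B$ and $K_2(*_{-a}|a)=\kappa$. Put the remaining probability on $*_a$.
4. Let $M$ be an alphabet of size $8^{3H}$, and set $\theta=(\kappa^2/32)^{3H}/|M|$.
5. Give $K_1$ inputs $X\times M$ and outputs $Y\sqcup M$. Set $K_1(y|x,m)=\varepsilon^{c(x,y)}$ for $y\in Y$ and $K_1(m'|x,m)=\theta$ for $m'\in M\setminus\{m\}$. Put the remaining probability on $m$.

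---

The remaining probability in each row is at least $1/2$, so all entries are positive and rational. The channel $K_2$ is output-symmetric, and its smallest entry is $\kappa$.

**Theorem 4.** *The output of Algorithm 1 has the following properties for every $N\ge1$.*

1. *If some code of length $N$ has $\Delta_{f,g}(\mathbf a)\le N/(8\Lambda)$ for all $\mathbf a$, then $K_2^{\otimes2N}=RK_1^{\otimes N}T$ with $R$ pure and $T$ stochastic.*
2. *Suppose every code of length $N$ has $\mathbb E\Delta_{f,g}(\mathbf a)\ge N/\Lambda$ for uniform $\mathbf a$. If $\widetilde K\subseteq K_1^{\otimes N}\otimes I_L$ and $\widetilde K\le2^NK_2^{\otimes2N}$ entrywise, then $L\ge2^{\gamma N}$.*

*Proof:* See Appendix D. ∎

Part 2 assumes a lower bound on the *average* excess. This is needed because the side link lets the sender split the inputs into classes, each with its own decoder.

## V. Score Matrices from Subgroup Tests

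Fix a test $(S,\Gamma,\mathcal A)$. The score $u$ will have three terms. A heavily weighted bilinear term forces the encoder to copy and permute its input bits, up to signs. A quadratic term forces these permutations to multiply correctly. A penalty counts rejected points.

### A. Certificates

Add a nonempty set $S'$ of new generators, with $2^{|S'|}>2|\Gamma|$. Let $W$ be a ball about $e$ in $F(S\sqcup S')$ that contains $\Gamma$, all generators, and all $w^{-1}\chi w$ with $w\in\Gamma$ and $\chi\in S'$. Put $k=|W|$.

**Definition 5.** A function $\phi:W\to\{0,\pm1\}$ is a *certificate* if there is an $A\in\mathcal A$ such that

- $\phi(w)\ne0$ for every $w\in A$, and
- for every $w\in\Gamma\setminus A$, some $\chi\in S'$ satisfies $\phi(\chi)\phi(w^{-1}\chi w)=-1$.

A certificate remains a certificate if its zero values are changed. The new generators will be represented by diagonal sign matrices, a device related to the $Z$-aligned strategies of [8].

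Let $X=Y=\{\pm1\}^{W\times\{1,2\}}$. A word $\mathbf x\in X^N$ thus consists of $2k$ *tracks* $\mathbf x^{w,h}\in\{\pm1\}^N$. For a letter $x\in X$, define
$$\phi_x(w)=\tfrac12\big(x^{w,1}x^{e,1}+x^{w,2}x^{e,2}\big).$$
Set $p(x)=0$ if $\phi_x$ is a certificate, and $p(x)=1$ otherwise.

### B. The Scores

Number the elements of $W$ from $0$ to $k-1$. If $w$ has number $i$, give track $(w,h)$ the weight
$$\lambda_{w,h}=(k+2)(k+1)^{2k}+(k+1)^{(h-1)k}\big[(k+1)^i-(k+1)^{(i+1)\bmod k}\big].$$
For each $h$, these positive integers sum to $\lambda=k(k+2)(k+1)^{2k}$. Write $\langle x,y\rangle_\lambda=\sum_{w,h}\lambda_{w,h}x^{w,h}y^{w,h}$.

List as $(w_\nu,w'_\nu)$, $\nu=1,2,\dots$, all pairs of elements of $W$ whose product lies in $W$. Define
$$q(y)=\sum_\nu3^\nu\big(y^{w_\nu w'_\nu,1}\,y^{w_\nu,2}-y^{w'_\nu,1}\,y^{e,2}\big),\qquad J=8\sum_\nu3^\nu.$$
For $b\in B=\{-\lambda,\dots,\lambda\}$, set $\omega(b)=1$ if $|b|<\lambda$, and $\omega(b)=0$ otherwise. For a positive integer $\Lambda$, the scores are
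$$u(x,y)=\Lambda\langle x,y\rangle_\lambda+q(y)+p(x),\qquad v(a,b)=\Lambda ab+J\omega(b). \tag{3}$$

**Theorem 5.** *From a test and a rational $\rho>0$ one can compute $\Lambda$ such that the scores (3) have the following properties for every $N\ge1$.*

1. *If some action on $[N]$ has at most $t$ rejected points, then some code of length $N$ has $\Delta_{f,g}(\mathbf a)\le t$ for all $\mathbf a$.*
2. *If every action on $[N]$ has at least $\rho N$ rejected points, then every code of length $N$ has $\mathbb E\Delta_{f,g}(\mathbf a)\ge N/\Lambda$ for uniform $\mathbf a$.*

*Proof:* See Appendix E. ∎

The proof of part 2 begins with the familiar use of negatively correlated inputs to detect functions of a single coordinate [22], [23]. The later steps assemble these coordinates into permutations and enforce the group relations, using only uniformly distributed inputs.

## VI. Conclusions

Channel inclusion is decidable at each fixed block length, but its multi-copy, catalytic and asymptotic forms are undecidable. Linear programming gives lower bounds converging to the exact simulation rate, and no algorithm gives matching upper bounds.

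In our construction, the alphabets of $K_1$ and the output alphabet of $K_2$ grow with the Turing machine. We have not shown that a single rational pair has an uncomputable rate. We also leave open the case in which $K_2$ is a binary symmetric channel, and whether $\mathsf r$ can be approximated within a constant factor.

## Appendix A. Proof of Theorem 3

Compute the test and $\rho$ by Theorem 1, the scores and $\Lambda$ by Theorem 5, and $K_1,K_2,\gamma$ by Algorithm 1.

Suppose the machine halts. Then some action on $n_0$ points has at most $n_0/(16\Lambda)$ rejected points. For $N\ge16\Lambda n_0$, take $\lfloor N/n_0\rfloor$ disjoint copies of this action and let the group fix the remaining points. At most $N/(16\Lambda)+n_0\le N/(8\Lambda)$ points are rejected. The first parts of Theorems 5 and 4 give the claim.

If the machine does not halt, their second parts apply for every $N$. ∎

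## Appendix B. Proof of Corollary 1

We first show P1 ⇒ P2 ⇒ P3 ⇒ P4. The first implication is immediate. For the second we use the catalyst construction of [24]:
$$K_0=\bigoplus_{j=0}^{N-1}K_2^{\otimes j}\otimes K_1^{\otimes(N-1-j)}.$$
Up to relabeling, $K_2\otimes K_0$ and $K_1\otimes K_0$ have the same summands, except that the former has $K_2^{\otimes N}$ where the latter has $K_1^{\otimes N}$. For the third, let $K_0$ have $L$ inputs. Applying P3 repeatedly gives, for every $N$,
$$K_2^{\otimes N}\subseteq K_2^{\otimes N}\otimes K_0\subseteq K_1^{\otimes N}\otimes K_0\subseteq K_1^{\otimes N}\otimes I_L.$$

Now take the pair $(K_1,K_2^{\otimes2})$ from Theorem 3. Its second channel has four inputs. The pair satisfies P1 if the machine halts and violates P4 otherwise. Hence all four properties are undecidable.

Solving one linear program for each $N$ shows that P2 is recursively enumerable, and the reduction makes it complete. A computable bound on the least $N$ would make it decidable.

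Finally, consider a positive rational DMC with $n$ rows and column sums $s_y$. Choose an integer $D\ge1$ such that every $Ds_y$ is an integer. Split column $y$ into $Ds_y$ equal parts and repeat each row $D$ times. The result is an $nD\times nD$ doubly stochastic DMC that includes, and is included in, the original. Suitable choices of $D$ give the two channels the same size. ∎

## Appendix C. Proof of Corollary 2

Take $K_1,K_2,\gamma$ from Theorem 3. If the machine halts, then $\mathsf r(K_1,K_2)\ge2$.

Suppose it does not halt and $K_2^{\otimes m}\subseteq K_1^{\otimes n}$. Theorem 3 with $L=1$ shows that $m<2n$. Since $K_2\subseteq I_2$, we have $K_2^{\otimes2n}\subseteq K_1^{\otimes n}\otimes I_{2^{2n-m}}$, and so $2n-m\ge\gamma n$. Thus $\mathsf r(K_1,K_2)\le2-\gamma$.

Definition 2 gives $\mathsf r(K_1^{\otimes l},K_2)=l\,\mathsf r(K_1,K_2)$. Taking $l>2t/\gamma$ proves part 1.

Linear programming lists lower bounds whose supremum is $\mathsf r$. The rates above are finite, and a list as in part 2 would let us approximate them to any accuracy. This proves part 2.

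For part 3, $\mathsf s(K_1^{\otimes l},K_2^{\otimes2l})$ is 0 if the machine halts and at least $l\gamma$ otherwise. ∎

## Appendix D. Proof of Theorem 4

For $\mathbf x\in X^N$, $\mathbf y\in Y^N$, $\mathbf a\in\{\pm1\}^{2N}$ and $\mathbf b\in B^{2N}$, the costs satisfy
$$d(\mathbf a,\mathbf b)-c(\mathbf x,\mathbf y)=8\Lambda\big[u(\mathbf x,\mathbf y)-v(\mathbf a,\mathbf b)\big]-4N. \tag{4}$$

### Part 1

By (4), the given code satisfies
$$c(f(\mathbf a),\mathbf y)\ge d(\mathbf a,g(\mathbf y))+3N\quad\text{for all }\mathbf a,\mathbf y. \tag{5}$$

Put $\delta=1/(3H)$. At most $2^N|M|^{(1-\delta)N}=4^{-N}|M|^N$ words of $M^N$ agree with a given word in $\delta N$ or more positions. Greedy selection therefore gives a map $\mu:\{\pm1\}^{2N}\to M^N$ for which the codewords of distinct inputs agree in fewer than $\delta N$ positions. The encoder $R$ sends $\mathbf a$ to $(f(\mathbf a),\mu(\mathbf a))$. Call a received word *clear* if at least $3\delta N$ of its letters lie in $M$.

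*Words that are not clear.* The receiver replaces each letter from $M$ by a fixed letter of $Y$, obtaining $\mathbf y$, and outputs $g(\mathbf y)$. Let $U(\mathbf a,\mathbf b)$ be the probability that $\mathbf b$ is output in this way on input $\mathbf a$.

There are at most $2^N$ choices for the set of replaced positions. Those positions contribute at most $3\delta NH=N$ to $c(f(\mathbf a),\mathbf y)$. Hence, by (5), for $\mathbf b\in B^{2N}$,
$$U(\mathbf a,\mathbf b)\le\sum_{\mathbf y:\,g(\mathbf y)=\mathbf b}2^N\varepsilon^{c(f(\mathbf a),\mathbf y)-N}\le(2|Y|\varepsilon^2)^N\varepsilon^{d(\mathbf a,\mathbf b)}\le\tfrac12K_2^{\otimes2N}(\mathbf b|\mathbf a). \tag{6}$$
If $\mathbf b$ contains a marker, then $U(\mathbf a,\mathbf b)=0$.

*Clear words.* The receiver finds an $\hat{\mathbf a}$ whose codeword agrees with the received word in the most positions. Suppose $s\ge3\delta N$ received letters lie in $M$, and $t$ of them differ from the transmitted letters. If $\hat{\mathbf a}\ne\mathbf a$, then $s-t\le t+\delta N$, so $t\ge\delta N$. Therefore
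$$\Pr\{\text{clear and }\hat{\mathbf a}\ne\mathbf a\}\le2^N(|M|\theta)^{\delta N}\le\kappa^{2N}/16. \tag{7}$$

*Exact correction.* By (6), the probability $h(\mathbf a)=1-\sum_{\mathbf b}U(\mathbf a,\mathbf b)$ of a clear word is at least $1/2$. Let $V$ be the stochastic matrix giving the law of $\hat{\mathbf a}$, conditional on input $\mathbf a$ and a clear word. By (7), the matrix $E=I-V$ has zero row sums and maximum absolute row sum at most $\kappa^{2N}/4$.

Let $Z$ be obtained by dividing row $\mathbf a$ of $K_2^{\otimes2N}-U$ by $h(\mathbf a)$. It is stochastic, and (6) shows that its entries are at least $\kappa^{2N}/2$. Define
$$T_0=V^{-1}Z=Z+\sum_{i\ge1}E^iZ.$$
The rows of $T_0$ sum to 1, and its entries are at least $\kappa^{2N}/2-\kappa^{2N}/3>0$. So $T_0$ is stochastic.

On a clear word, the receiver draws its output from row $\hat{\mathbf a}$ of $T_0$. This completes the decoder $T$, and
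$$RK_1^{\otimes N}T=U+\operatorname{diag}(h)VT_0=K_2^{\otimes2N}.$$

### Part 2

Write $\widetilde K$ in the form (1) with pure matrices. In term $\alpha$, the input $\mathbf a$ is encoded as a word with $X$-component $\mathbf x_\alpha(\mathbf a)$, together with a side message $l_\alpha(\mathbf a)\in[L]$. Let $g_{\alpha,l}$ be the decoder used with side message $l$. Keeping only received words in $Y^N$, we get
$$\sum_\alpha\pi_\alpha\sum_{\mathbf a}\sum_{\mathbf y\in Y^N}\frac{\varepsilon^{c(\mathbf x_\alpha(\mathbf a),\mathbf y)}}{K_2^{\otimes2N}(g_{\alpha,l_\alpha(\mathbf a)}(\mathbf y)|\mathbf a)}
\le\sum_{\mathbf a,\mathbf b}\frac{\widetilde K(\mathbf b|\mathbf a)}{K_2^{\otimes2N}(\mathbf b|\mathbf a)}\le(8|B'|^2)^N\le\varepsilon^{-N}.$$

Fix an $\alpha$ for which the inner double sum is at most $\varepsilon^{-N}$. Choose a side message used by a set $\Omega$ of inputs of density at least $1/L$, and let $g$ be its decoder. Dropping the index $\alpha$, we have
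$$K_2^{\otimes2N}(g(\mathbf y)|\mathbf a)\ge\varepsilon^{c(\mathbf x(\mathbf a),\mathbf y)+N}\qquad(\mathbf a\in\Omega,\ \mathbf y\in Y^N). \tag{8}$$

*Case 1: some $g(\mathbf y)$ contains $t\ge N/H$ markers.* The right side of (8) is at least $\varepsilon^{(H+1)N}$. Each marker that disagrees with $\mathbf a$ contributes a factor $\kappa=\varepsilon^{4H(H+1)}$ to the left side. So every $\mathbf a\in\Omega$ disagrees with at most $N/(4H)\le t/4$ of the markers. A uniform input disagrees with $t/2$ on average. By (2),
$$1/L\le \exp(-t/8)\le \exp(-\gamma N).$$

*Case 2: every $g(\mathbf y)$ contains fewer than $N/H$ markers.* Replace the markers by 0 to obtain $g':Y^N\to B^{2N}$. The left side of (8) is at most $\varepsilon^{d(\mathbf a,g'(\mathbf y))-N}$. Consequently the function
$$G(\mathbf a)=\min_{\mathbf x\in X^N}\max_{\mathbf y\in Y^N}\big[d(\mathbf a,g'(\mathbf y))-c(\mathbf x,\mathbf y)\big]$$
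is at most $2N$ on $\Omega$.

For every $\mathbf a\in\{\pm1\}^{2N}$, let $f(\mathbf a)$ attain this minimum. The hypothesis applied to $(f,g')$, together with (4), gives $\mathbb EG\ge4N$. Changing one bit of $\mathbf a$ changes $G$ by at most $H$. By (2),
$$1/L\le\Pr\{G\le2N\}\le \exp(-4N/H^2)\le \exp(-\gamma N).$$

In both cases $L\ge2^{\gamma N}$. ∎

## Appendix E. Proof of Theorem 5

We begin with two lemmas about the construction.

**Lemma 1.** *Suppose nonnegative integers $n_{w,h}$ satisfy $\sum_{w,h} n_{w,h}\lambda_{w,h}=\lambda$. Then for one value of $h$ all $n_{w,h}$ equal 1, and for the other they all equal 0.*

*Proof:* Each weight, divided by $(k+1)^{2k}$, lies between $k+1$ and $k+3$. Since $(k-1)(k+3)<k(k+2)<(k+1)^2$, we must have $\sum n_{w,h}=k$. Indexing $W$ by the integers modulo $k$, the equation becomes
$$\sum_{h=1}^2\sum_{i=0}^{k-1}(n_{i,h}-n_{i-1,h})(k+1)^{(h-1)k+i}=0.$$
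The coefficients have absolute value at most $k$. The lowest nonzero one would have to be divisible by $k+1$, so all vanish. Thus $n_{w,h}$ depends only on $h$, and the claim follows from $\sum n_{w,h}=k$. ∎

A *signed representation* is a homomorphism $w\mapsto P_w$ from $F(S\sqcup S')$ to the $N\times N$ signed permutation matrices. Its underlying action $\sigma$ is defined by letting $P_w$ send unit vector $j$ to plus or minus unit vector $\sigma(w)j$. Let $\psi_j(w)$ be the $(j,j)$ entry of $P_w$, for $w\in W$. For $\mathbf a=(\mathbf a^1,\mathbf a^2)\in\{\pm1\}^{2N}$, let $P\mathbf a\in X^N$ be the word with tracks $P_w\mathbf a^h$.

**Lemma 2.**

1. *If $\psi_j$ is a certificate, then $j$ is not rejected under $\sigma$.*
2. *Every action of $F(S)$ on $[N]$ comes from a signed representation in which $\psi_j$ is a certificate for each point $j$ that is not rejected.*
3. *Let $x$ be letter $j$ of $P\mathbf a$. Then $\phi_x$ agrees with $\psi_j$ wherever $\psi_j\ne0$. For uniform $\mathbf a$, we have $\phi_x=\psi_j$ with probability at least $2^{-k}$.*

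*Proof:* We have $\psi_j(w)\ne0$ exactly when $\sigma(w)j=j$. Also,
$$\psi_j(w^{-1}\chi w)=\psi_{\sigma(w)j}(\chi). \tag{9}$$
So the second condition in Definition 5 implies $\sigma(w)j\ne j$. The set $A$ of a certificate is therefore exactly the set of words in $\Gamma$ fixing $j$. This proves part 1.

For part 2, join $j$ to $\sigma(w)j$ whenever $w\in\Gamma$ and these points differ. This graph has degree at most $2|\Gamma|$, so it has a proper coloring by $\{\pm1\}^{S'}$. Represent $S$ by the given permutation matrices. Represent $\chi\in S'$ by the diagonal matrix holding coordinate $\chi$ of the colors. The claim follows from (9).

For part 3, if $\psi_j(w)\ne0$, then $x^{w,h}=\psi_j(w)a_j^h$, so $\phi_x(w)=\psi_j(w)$. Otherwise put $i=\sigma(w)^{-1}j\ne j$. Then
$$\phi_x(w)=\pm\tfrac12(a_i^1a_j^1+a_i^2a_j^2),$$
which vanishes when $a_i^1a_i^2=-a_j^1a_j^2$. At most $k$ distinct points $i$ occur. The corresponding events are independent, each with probability $1/2$. ∎

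### Part 1

Take the signed representation from Lemma 2(2). Define $f(\mathbf a)=P\mathbf a$ and $g(\mathbf y)=\mathbf b=(\mathbf b^1,\mathbf b^2)$, where
$$\mathbf b^h=\sum_w\lambda_{w,h}P_w^{\mathsf T}\mathbf y^{w,h}.$$
Then $\langle f(\mathbf a),\mathbf y\rangle_\lambda=\langle\mathbf a,\mathbf b\rangle$. Lemma 2 gives $p(f(\mathbf a))\le t$. It remains to prove $q(\mathbf y)\le J\omega(\mathbf b)$.

Put $\mathbf z^h=\mathbf y^{e,h}$. If $|b_i^h|=\lambda$, all the vectors $P_w^{\mathsf T}\mathbf y^{w,h}$ agree in coordinate $i$. Hence each track of $\mathbf y$ differs from the corresponding track of $P\mathbf z$ in at most $\omega(\mathbf b)$ positions.

Since $P_w^{\mathsf T}P_{ww'}=P_{w'}$, we have $q(P\mathbf z)=0$. Passing from $P\mathbf z$ to $\mathbf y$ changes each inner product of two tracks by at most $4\omega(\mathbf b)$. Thus $q(\mathbf y)\le8\omega(\mathbf b)\sum_\nu3^\nu=J\omega(\mathbf b)$. This part holds for every $\Lambda$.

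### Part 2

Suppose a code has $\mathbb E\Delta_{f,g}<N/\Lambda$. Below, the constants in $O(\cdot)$ are computable from $k$, the weights, $J$ and the constant in Theorem 2. They do not depend on $\Lambda$, $N$ or the code.

For any jointly distributed $(\mathbf a,\mathbf y)$ with $\mathbf a$ uniform,
$$\mathbb E\big[u(f(\mathbf a),\mathbf y)-v(\mathbf a,g(\mathbf y))\big]\le N/\Lambda. \tag{10}$$
The terms involving $p$, $q$ and $\omega$ are $O(N)$. Dividing by $\Lambda$ gives
$$\mathbb E\langle f(\mathbf a),\mathbf y\rangle_\lambda\le\mathbb E\langle\mathbf a,g(\mathbf y)\rangle+O(N/\Lambda). \tag{11}$$
For two encoders, write $f\approx f'$ if their outputs on a uniform input differ in an expected $O(N/\Lambda)$ bits.

*Step 1: The output bits copy input bits.* Let $\mathbf a$ and $\mathbf a'$ be uniform, with any joint law. Apply (11) to each of them with $\mathbf y=f(\mathbf a)$, and add. We have $\langle\mathbf y,\mathbf y\rangle_\lambda=2\lambda N$. Also, $|a_i+a_i'|=1+a_ia_i'$ gives
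$$\langle\mathbf a+\mathbf a',g(\mathbf y)\rangle\le\lambda\big(2N+\langle\mathbf a,\mathbf a'\rangle\big).$$
It follows that
$$\mathbb E\langle f(\mathbf a),f(\mathbf a')\rangle_\lambda\le\lambda\,\mathbb E\langle\mathbf a,\mathbf a'\rangle+O(N/\Lambda). \tag{12}$$

Obtain $\mathbf a'$ by flipping each bit of $\mathbf a$ independently with probability $3/4$. The right side of (12) is then $-\lambda N+O(N/\Lambda)$.

Let $1-\delta_j^{w,h}$ be the degree-one Fourier weight of the output bit $f_j^{w,h}$. In $\mathbb E f_j^{w,h}(\mathbf a)f_j^{w,h}(\mathbf a')$, the Fourier weight in degree $l$ is multiplied by $(-1/2)^l$, which is at least $-1/8$ for $l\ne1$. So the left side of (12) is at least
$$\sum_{w,h,j}\lambda_{w,h}\big(-\tfrac12+\tfrac38\delta_j^{w,h}\big)=-\lambda N+\tfrac38\sum_{w,h,j}\lambda_{w,h}\delta_j^{w,h}.$$
Hence $\sum\delta_j^{w,h}=O(N/\Lambda)$. By Theorem 2, $f\approx f_0$ for an encoder $f_0$ each of whose output bits has the form $\pm a_i$.

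*Step 2: The tracks are signed permutations.* For $i\in[2N]$, let $\ell_i$ be the total weight of the output bits of $f_0$ that copy $a_i$. Then $\sum_i\ell_i=2\lambda N$. Apply (12) with $\mathbf a'$ obtained by flipping exactly the bits in $D=\{i:\ell_i<\lambda\}$. Replacing $f$ by $f_0$ gives
$$2\lambda N-2\sum_{i\in D}\ell_i\le\lambda(2N-2|D|)+O(N/\Lambda).$$
Therefore $\sum_i|\ell_i-\lambda|=2\sum_{i\in D}(\lambda-\ell_i)=O(N/\Lambda)$. Since the $\ell_i$ are integers, all but $O(N/\Lambda)$ indices have $\ell_i=\lambda$.

By Lemma 1, each such index has a class $h\in\{1,2\}$: it is copied exactly once in every track $(w,h)$ and nowhere else. Each class has at most $N$ members, and hence at least $N-O(N/\Lambda)$. Extend the two classes to a partition of $[2N]$ into two sets of size $N$, and write $\mathbf a=(\mathbf a^1,\mathbf a^2)$ accordingly.

Reassigning $O(N/\Lambda)$ positions in each track now gives $f\approx f_1$, where
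$$f_1(\mathbf a)^{w,h}=P_{w,h}\mathbf a^h$$
for signed permutation matrices $P_{w,h}$. Applying the same signed permutation to $\mathbf a$ and $\mathbf b$ preserves $v(\mathbf a,\mathbf b)$ and the uniform law. We may therefore assume $P_{e,1}=P_{e,2}=I$.

*Step 3: A received word that exposes violated relations.* Define
$$Q_\nu=P_{w_\nu,2}^{\mathsf T}P_{w_\nu w'_\nu,1}-P_{w'_\nu,1},\qquad Q=\sum_\nu3^\nu Q_\nu.$$
Then $q(f_1(\mathbf z))=\langle\mathbf z^2,Q\mathbf z^1\rangle$ for every $\mathbf z$. Let $n_Q$ be the number of nonzero rows of $Q$.

Take $\mathbf a$ uniform, and let $\mathbf s$ be the vector of signs of $Q\mathbf a^1$, with the sign of 0 taken as $+1$. Set $\mathbf z^1=\mathbf a^1$. Independently for each $i$, let $z_i^2$ be $a_i^2$ or $s_i$ according to a fair coin. Put $\mathbf y=f_1(\mathbf z)$.

For a nonzero integer vector $\mathbf r$, we have $\mathbb E|\langle\mathbf r,\mathbf a^1\rangle|\ge\max_i|r_i|\ge1$. Hence
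$$\mathbb Eq(\mathbf y)=\tfrac12\mathbb E\|Q\mathbf a^1\|_1\ge n_Q/2. \tag{13}$$

For every coordinate $i$ of the full word,
$$\mathbb E[a_iz_i\mid\mathbf z]\ge1/3. \tag{14}$$
Indeed, on the first half $a_i=z_i$. The first half determines $\mathbf s$, and given it, the pairs $(a_i^2,z_i^2)$ are independent. If $z_i^2\ne s_i$, then $a_i^2=z_i^2$. If $z_i^2=s_i$, then $a_i^2=z_i^2$ with conditional probability $2/3$.

Since $\langle f_1(\mathbf a),f_1(\mathbf z)\rangle_\lambda=\lambda\langle\mathbf a,\mathbf z\rangle$ and $f\approx f_1$, inequality (11) gives
$$\mathbb E\sum_{i=1}^{2N}a_iz_i\big(\lambda-z_i\,g(\mathbf y)_i\big)\le O(N/\Lambda).$$
Each factor in parentheses is a nonnegative function of $\mathbf z$, and it is at least 1 when $|g(\mathbf y)_i|<\lambda$. So (14) bounds $\mathbb E\omega(g(\mathbf y))$. The same argument applies to $(-\mathbf a,-\mathbf z)$, for which the received word is $-\mathbf y$. Thus
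$$\mathbb E\omega(g(\mathbf y))+\mathbb E\omega(g(-\mathbf y))=O(N/\Lambda). \tag{15}$$

*Step 4: Cancellation of the bilinear terms.* Add (10) for the four pairs $(\pm\mathbf a,\pm\mathbf y)$. The bilinear terms of $u$ cancel between $\mathbf y$ and $-\mathbf y$, and those of $v$ cancel between $\mathbf a$ and $-\mathbf a$. Since $q$ is even and $-\mathbf a$ is uniform, we obtain
$$4\,\mathbb Eq(\mathbf y)+4\,\mathbb Ep(f(\mathbf a))\le2J\big[\mathbb E\omega(g(\mathbf y))+\mathbb E\omega(g(-\mathbf y))\big]+4N/\Lambda.$$
By (13), (15) and $p\ge0$,
$$n_Q=O(N/\Lambda),\qquad \mathbb Ep(f(\mathbf a))=O(N/\Lambda). \tag{16}$$

*Step 5: Recovery of an action.* The entries of each $Q_\nu$ lie in $\{0,\pm1,\pm2\}$. Divisibility by 3 shows that an entry of $Q$ vanishes only if it vanishes in every $Q_\nu$.

For signed permutation matrices, write $P\approx P'$ if they differ in $O(N/\Lambda)$ rows. The number of differing rows is a metric, invariant under left and right multiplication by signed permutation matrices. So (16) yields
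$$P_{ww',1}\approx P_{w,2}P_{w',1}\quad\text{whenever }w,w',ww'\in W.$$
Taking $w'=e$ gives $P_{w,1}\approx P_{w,2}$. Taking $w'=w^{-1}$ then gives $P_{w^{-1},1}\approx P_{w,1}^{-1}$.

Let $P$ be the signed representation sending each generator $s$ to $P_{s,1}$. Since $W$ is a ball, induction on word length gives $P_{w,h}\approx P_w$ for all $w\in W$ and both $h$. Consequently $f\approx(\mathbf a\mapsto P\mathbf a)$.

By hypothesis, the underlying action of $F(S)$ has at least $\rho N$ rejected points. By Lemma 2(1) and 2(3), each contributes at least $2^{-k}$ to $\mathbb Ep(P\mathbf a)$. Together with (16), this gives
$$2^{-k}\rho N\le\mathbb Ep(P\mathbf a)\le\mathbb Ep(f(\mathbf a))+O(N/\Lambda)\le C_0N/\Lambda,$$
where $C_0$ is computable from the test and does not depend on $\Lambda$. Choosing an integer $\Lambda>2^kC_0/\rho$ makes this impossible, which proves part 2. ∎

## References

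[1] C. E. Shannon, "A note on a partial ordering for communication channels," *Information and Control*, vol. 1, pp. 390–397, 1958.

[2] Y. Zhang and C. Tepedelenlioğlu, "Analytical and numerical characterizations of Shannon ordering for discrete memoryless channels," arXiv:1302.1484.

[3] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, 2021.

[4] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, "Matrix majorization in large samples," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[5] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[6] "The uncomputability of quantum capacity," arXiv:2612.19998.

[7] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

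[8] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[9] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[10] R. Nasser, "A characterization of the Shannon ordering of communication channels," arXiv:1705.01394.

[11] T. Fritz, "Resource convertibility and ordered commutative monoids," *Math. Structures Comput. Sci.*, vol. 27, 2017.

[12] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, vol. 48, pp. 2637–2655, 2002.

[13] A. Oufkir, Y. Yao, and M. Berta, "Strong converse exponent of channel interconversion," arXiv:2509.15200.

[14] A. Oufkir and M. Berta, "Channel dichotomies," arXiv:2610.41858.

[15] T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, "Zero-error channel capacity and simulation assisted by non-local correlations," *IEEE Trans. Inf. Theory*, vol. 57, pp. 5509–5523, 2011.

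[16] F. Haddadpour, M. H. Yassaee, S. Beigi, A. Gohari, and M. R. Aref, "Simulation of a channel with another channel," arXiv:1305.5901.

[17] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[18] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.

[21] Y. Kochman, A. Mazumdar, and Y. Polyanskiy, "The adversarial joint source-channel problem," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012.

[22] G. Kalai, "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem," *Adv. Appl. Math.*, vol. 29, 2002.

[23] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, 2007.

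[24] R. Duan, Y. Feng, X. Li, and M. Ying, "Multiple-copy entanglement transformation and entanglement catalysis," *Phys. Rev. A*, vol. 71, 042319, 2005.
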